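# Differentially Private Pairwise Learning Beyond the Pointwise Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In pairwise learning, $n$ records generate about $n^2$ loss functions. Nevertheless, the known guarantees under Differential Privacy (DP) are those of pointwise learning. For $G$-Lipschitz convex losses on a set of unit diameter, the population error is $O(G\rho)$, where $\rho=\frac1{\sqrt n}+\frac{\sqrt{d\kappa}}{n\epsilon}$ and $\kappa=\min\{d,\log\frac1\delta\}$. We show that the leading term is determined instead by the Lipschitz constant $\sigma\le 2G$ of the Hájek projection of the loss. Without any smoothness assumption, our $(\epsilon,\delta)$-DP and $\epsilon$-DP algorithms have expected population error
$$O\Big(\rho\,\min\Big\{G,\ \sigma+G\Big(\frac1{\sqrt n}+\frac{\kappa}{n\epsilon}\Big)\log^2 n\Big\}\Big).$$
For $\alpha$-strongly convex risks, the error is the square of this quantity divided by $\alpha$. These bounds are never worse than the previous ones, and they are polynomially smaller for small $\sigma$. Privacy holds on every dataset. For every $0<\sigma\le G$, we prove lower bounds that match the first term up to a constant and the second up to logarithmic factors.

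## 1 Introduction

Metric learning, ranking and AUC maximization all score a model on two records at a time. Each record then takes part in many loss terms, and a differentially private algorithm [Dwork *et al.*, 2006] must hide their combined effect.

After the first results of [Huai *et al.*, 2020], the work [Xue *et al.*, 2021] proved that smooth, $G$-Lipschitz, convex pairwise losses can be learned privately with error $O(G\rho)$. It also obtained an error of order $\rho^2$ in the strongly convex case. For $(\epsilon,\delta)$-DP, [Yang *et al.*, 2021] removed smoothness and reduced the gradient complexity. These rates are optimal in the worst case, because pointwise losses are special pairwise losses [Bassily *et al.*, 2019].

That argument only concerns the pointwise part of a pairwise loss, known as its Hájek projection. This part can be much smaller than the loss itself. For the estimation of a single scalar U-statistic, a small projection is known to reduce the cost of privacy [Chaudhuri *et al.*, 2024]. For learning with general pairwise losses, every bound we know of has a privacy term of at least $G\sqrt d/(n\epsilon)$. We therefore ask:

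*What is the optimal error of private pairwise learning when the loss is $G$-Lipschitz but its pointwise part is only $\sigma$-Lipschitz?*

We answer this question up to logarithmic factors in the second-order term. Table 1 states the results, with $\rho_0=\frac1{\sqrt n}+\frac\kappa{n\epsilon}\le\rho$.

| | Method | Upper bound | Lower bound, $(\epsilon,\delta)$-DP | Lower bound, $\epsilon$-DP |
|---|---|---|---|---|
| Strongly convex | [Xue *et al.*, 2021], smooth | $(G\rho)^2$ | | |
| | **This paper** | $\rho^2\min\{G,\sigma+G\rho_0\log^2n\}^2$ | $(\sigma\rho+G\rho\rho_0/\sqrt\kappa)^2$ | $(\sigma\rho+G\rho^2)^2$ |
| Convex | [Xue *et al.*, 2021], smooth | $G\rho$ | | |
| | [Yang *et al.*, 2021], $\delta>0$ | $\tilde O(G\rho)$ | | |
| | **This paper** | $\rho\min\{G,\sigma+G\rho_0\log^2n\}$ | $\sigma\rho+G\rho\rho_0/\sqrt\kappa$ | $\sigma\rho+G\rho^2$ |

Table 1: Expected population errors, suppressing constants, the diameter, and the smoothness and strong convexity parameters. For $\epsilon$-DP we have $\rho_0=\rho$. Theorem 3 gives the range of the lower bounds.

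- For strongly convex risks, we construct an estimator whose sensitivity scales with $\sigma+\tilde O(G\rho_0)$ in place of $G$, together with a private test of that sensitivity (Theorem 1).
- For general convex losses, we combine this estimator with localization (Theorem 2). Under $\epsilon$-DP with $\sigma\le G\rho$, the error falls from $O(G\rho)$ to $\tilde O(G\rho^2)$. In both cases, not knowing $\sigma$ costs only logarithmic factors.
- We prove lower bounds for all the terms (Theorem 3). They already hold for quadratic losses, so smoothness does not help in the worst case.

## 2 Preliminaries

We write $D\sim D'$ if $D'$ is obtained from $D=(z_1,\dots,z_n)$ by replacing one record. Norms are Euclidean, and $O(\cdot)$ hides absolute constants only.

**Definition 1** (Differential Privacy [Dwork *et al.*, 2006]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in S)\le e^\epsilon\Pr(\mathcal A(D')\in S)+\delta$ for every event $S$ and all $D\sim D'$. The case $\delta=0$ is called $\epsilon$-DP.

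**Definition 2** (Pairwise learning). Let $\mathcal C\subset\mathbb R^d$ be compact and convex, with diameter $\|\mathcal C\|_2$. Let $\ell(w;z,z')$ be a measurable, integrable loss. The records are i.i.d. from $\mathcal P$. For independent $z,z'\sim\mathcal P$, put
$$L_{\mathcal P}(w)=\mathbb E\,\ell(w;z,z'),\qquad \mathrm{Err}_{\mathcal P}(w)=L_{\mathcal P}(w)-\min_{\mathcal C}L_{\mathcal P}.$$

Symmetrizing $\ell$ in $(z,z')$ does not change $L_{\mathcal P}$, so we take $\ell$ to be symmetric.

**Definition 3** (Hájek constant). We denote by $\sigma(\mathcal P)$ the smallest number such that $w\mapsto\mathbb E_{z'}\ell(w;z,z')-L_{\mathcal P}(w)$ is $\sigma(\mathcal P)$-Lipschitz on $\mathcal C$ for almost every $z$.

Every $G$-Lipschitz loss has $\sigma(\mathcal P)\le2G$, so this definition imposes no restriction. Throughout, $\sigma\in[\sigma(\mathcal P),2G]$, $0<\epsilon\le1$ and $0\le\delta\le1/e$. With $\kappa=\min\{d,\log\frac1\delta\}$, we write
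$$\Lambda=\log(4n),\qquad\eta=\frac{\sqrt{d\kappa}}{n\epsilon},\qquad\rho=\frac1{\sqrt n}+\eta,\qquad\rho_0=\frac1{\sqrt n}+\frac\kappa{n\epsilon},$$
$$\mathcal R_n=\rho\,\min\{G,\ \sigma+G\Lambda^2\rho_0\}.$$

Many problems have $\sigma$ of order $G$, and then we recover the known rate. In the following two examples it can be much smaller.

**Example 1: Metric learning with a weak signal.** Let $\ell(W;z,z')=yy'(x-x')^TW(x-x')$, with $\|x\|\le1$ and $y=\pm1$. This loss is $4$-Lipschitz, while $\sigma(\mathcal P)\le2(|\mathbb Ey|+2\|\mathbb Eyx\|+\|\mathbb Eyxx^T\|_F)$. The latter is small for balanced classes with similar first and second moments.

**Example 2: Ranking within queries.** Apply a $G$-Lipschitz ranking loss, such as a hinge loss, only to pairs with the same query. If each query has probability at most $\pi$, then $\sigma(\mathcal P)\le2\pi G$.

## 3 Strongly Convex Case

**Assumption 1:** Each $\ell(\cdot;z,z')$ is convex and $G$-Lipschitz on $\mathcal C$, and $L_{\mathcal P}$ is $\alpha$-strongly convex.

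Lemmas 1–3 below use only convexity and the Lipschitz property. The main task is to estimate privately, for given $c\in\mathcal C$ and $\lambda>0$, the point
$$\mathrm{prox}_\lambda(c)=\arg\min_{w\in\mathcal C}\ L_{\mathcal P}(w)+\tfrac\lambda2\|w-c\|^2 .$$

To lower the sensitivity, one would like to clip the average gradient of each record. There are two obstacles. Each loss term belongs to two records. Also, for non-smooth losses these averages need not concentrate at a point computed from the data.

We instead give record $i$ a displacement $u_i$, and evaluate the pair $(i,j)$ at $w+(u_i+u_j)/2$. A penalty on $u_i$ with slope between $\tau$ and $2\tau$ then bounds all the averages through the optimality conditions.

First we extend and rescale the losses. For all $i,j\in[n]$, including $i=j$, let
$$f_{ij}(x)=\frac{\lambda}{9G^2}\min_{v\in\mathcal C}\Big\{\ell(v;z_i,z_j)+3G\Big\|c+\frac{3G}\lambda x-v\Big\|\Big\}.$$
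Each $f_{ij}$ is convex and $1$-Lipschitz on $\mathbb R^d$, and $f_{ij}(x)-\|x\|$ is bounded. For a large absolute constant $C_0$, put
$$k=\frac{C_0\kappa\Lambda}\epsilon,\qquad\beta=1000\sqrt\Lambda\Big(\frac1{\sqrt n}+\frac kn\Big).$$

A *witness* for $D$ is a point $w^*$ with $\|w^*\|\le1$, together with subgradients $g^*_{ij}=g^*_{ji}\in\partial f_{ij}(w^*)$. Given a witness, set
$$\bar g_{ij}=g^*_{ij}+w^*,\qquad s=\Big\|\frac1{n^2}\sum_{i,j}\bar g_{ij}\Big\|,\qquad\theta=\max_i\Big\|\frac1n\sum_j\bar g_{ij}\Big\|.$$
Thus $s\le\theta\le2$. The witness is *$\tau$-good* if $\theta\le\tau/16$ and $s\le\tau\beta$. Witnesses appear only in the analysis.

**Definition 4.** A *$(\tau,h)$-certificate* is a pair of functions $w(D),q(D)$, with $\|w\|\le1$ and $q\in[0,1]$, such that:

- (a) $|q(D)-q(D')|\le1/k$ whenever $D\sim D'$.
- (b) $\|w(D)-w(D')\|\le h/n$ whenever $D\sim D'$ and $q(D),q(D')<1$.
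- (c) For every $\tau$-good witness, $q(D)=0$ and $\|w(D)-w^*\|\le s$.
- (d) If $q(D)<1$, then every witness satisfies $\|w(D)-w^*\|\le s+4\beta(\theta+h)$.

Let $w^0$ minimize $\frac12\|w\|^2+n^{-2}\sum_{i,j}f_{ij}(w)$. By strong convexity, $w^0$ has sensitivity at most $4/n$, and $\|w^0-w^*\|\le s$ for every witness. Hence $(w^0,0)$ is a $(\tau,4)$-certificate. Algorithm 1 halves the sensitivity of a certificate.

**Algorithm 1** Sensitivity Halving

**Input:** $D$, parameters $\tau,h$, and the values $(v,q)$ of a $(\tau,2h)$-certificate.

1. Set $R=h\beta$, $\mu=h\beta^2$ and $f^v_{ij}(x)=f_{ij}(x)+\langle v,x\rangle$.
2. For each $i$, let $x_i$ minimize $\frac1n\sum_jf^v_{ij}(x)+\frac\tau{16R}\|x-v\|^2$. Set $\phi_i=\|x_i-v\|/R$ and $a_i=\min\{1,(4-\phi_i)_+\}$.
3. Let $\psi(u)=\tau\int_0^{\|u\|}\min\{2,\,1+\Lambda^{-1}\log(1+t/\mu)\}\,dt$. Let $(w,u_1,\dots,u_n)$ be the minimum-norm minimizer of
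$$\frac12\|w-v\|^2+\frac1{n^2}\sum_{i,j}a_ia_jf^v_{ij}\Big(w+\frac{u_i+u_j}2\Big)+\frac1n\sum_ia_i\psi(u_i).\tag{1}$$
4. With $m=\frac1n\sum_ia_i\|u_i\|$, set
$$t_1=\inf_{t\ge0}\Big\{t+\frac{\#\{i:\phi_i>2+t\}}{2k}\Big\},\qquad t_2=\max\Big\{\frac m\mu-1,\ \frac{\|w-v\|}R-2\Big\}.$$
5. Return $w$ and $q^+=\min\{1,\max\{q,t_1,t_2\}\}$.

**Lemma 1.** *If $\tau\ge\sqrt\Lambda\beta$ and $2^{11}\tau\le h\le2$, then the output of Algorithm 1 is a $(\tau,h)$-certificate.*

Algorithm 2 privately selects a small level $\tau$ whose certificate is valid, and adds noise at that level.

**Algorithm 2** DP Proximal Step

**Input:** $D$, $c\in\mathcal C$, $\lambda>0$, $\epsilon,\delta$, and $\hat\sigma\ge0$.

1. Let $\underline\tau=\max\{\sqrt\Lambda\beta,11\hat\sigma/G\}$. The *levels* are $2^{-9}$ and the powers of two in $[\underline\tau,2^{-10}]$.
2. For each level $\tau$, start from $(w^0,0)$ and apply Algorithm 1 with $h=2,1,\frac12,\dots,2^{11}\tau$. Call the result $(w_\tau,q_\tau)$. For $\tau=2^{-9}$, no step is taken.
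3. Run the sparse vector mechanism (Appendix A), with budget $\epsilon/3$ and threshold $k/4$, on the values $kq_\tau$ in increasing order of $\tau$. Let $\hat\tau$ be the level returned, or $2^{-9}$ if there is none. Put $(w,q)=(w_{\hat\tau},q_{\hat\tau})$ and $r=3\cdot2^{11}\hat\tau/(n\epsilon)$.
4. When $\kappa<d$: if $kq+\mathrm{Lap}(3/\epsilon)\le3k/4$, draw $x\sim\mathcal N(w,2\log(1.25/\delta)r^2I_d)$. Otherwise set $x=0$.
5. When $\kappa=d$: with $H=\max\{1,r\}$, draw $x$ with density proportional to
$$\pi_D(x)=\max\big\{e^{-\|x-w\|/r},\ e^{-\epsilon k(1-q)/3}e^{1-\|x\|/H}\big\}.$$
6. Let $\hat x$ be the projection of $x$ onto the unit ball. Return $\hat w=\Pi_{\mathcal C}(c+3G\hat x/\lambda)$.

**Lemma 2.** *Algorithm 2 is $(\epsilon,\delta)$-DP for every $\hat\sigma$. With $\hat\sigma=\sigma$,*
$$\mathbb E\|\hat w-\mathrm{prox}_\lambda(c)\|^2\le O(\mathcal R_n^2/\lambda^2).$$
*With $\hat\sigma=0$, the bound holds with an additional factor $\Lambda^3$.*

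We convert distance into population error by localization [Feldman *et al.*, 2020], in the population form of [Asi *et al.*, 2024].

**Algorithm 3** DP Localization

**Input:** $D$, $w_0\in\mathcal C$, $\lambda>0$, $\epsilon,\delta,\hat\sigma$.

1. Let $J=\lfloor\log_2n\rfloor$. Take disjoint blocks $D_1,\dots,D_J$ of sizes $n_j=\lfloor2^{-j}n\rfloor$.
2. For $j=1,\dots,J$, let $w_j$ be the output of Algorithm 2 on $D_j$, with center $w_{j-1}$ and parameter $\lambda_j=32^j\lambda$.
3. Return $w_J$.

**Lemma 3.** *Algorithm 3 is $(\epsilon,\delta)$-DP. If $w_{\rm opt}$ minimizes $L_{\mathcal P}$ and $\hat\sigma=\sigma$, then*
$$\mathbb E\,\mathrm{Err}_{\mathcal P}(w_J)\le16\lambda\|w_0-w_{\rm opt}\|^2+O(\mathcal R_n^2/\lambda).$$
*With $\hat\sigma=0$, the last term is multiplied by $\Lambda^3$.*

**Theorem 1.** Split $D$ as in Step 1 of Algorithm 3. Run Algorithm 3 with $\lambda=\alpha/1024$ on $D_J,D_{J-1},\dots,D_1$ in turn, starting each run at the preceding output. This procedure is $(\epsilon,\delta)$-DP. Under Assumption 1 and with $\hat\sigma=\sigma$, its output satisfies
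$$\mathbb E\,\mathrm{Err}_{\mathcal P}(w_{\rm priv})\le O\Big(\frac{\rho^2}\alpha\min\{G,\ \sigma+G\Lambda^2\rho_0\}^2\Big).$$
With $\hat\sigma=0$, which requires no knowledge of $\sigma$, the bound holds with an additional factor $\Lambda^3$.

**Remark 1.** Theorem 1 of [Xue *et al.*, 2021] assumes $L$-smoothness, and its privacy term carries the condition number $L/\alpha$. Neither is needed here, although this much also follows by applying pointwise methods to disjoint pairs. The new feature is the replacement of $G$ by $\sigma+G\Lambda^2\rho_0$. For example, if $\sigma\le G/\sqrt n$, the $\epsilon$-DP error is $\tilde O\big(\frac{G^2}\alpha(\frac1{n^2}+\frac{d^4}{n^4\epsilon^4})\big)$.

## 4 General Convex Case

**Assumption 2:** Each $\ell(\cdot;z,z')$ is convex and $G$-Lipschitz on $\mathcal C$.

When $\sigma$ is known, one run of Algorithm 3 suffices. When it is unknown, we let the regularization parameter pass through all relevant scales.

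**Theorem 2.** Let $n\ge2$ and let Assumption 2 hold. Algorithm 3 with $\hat\sigma=\sigma$ and $\lambda=\mathcal R_n/\|\mathcal C\|_2$ is $(\epsilon,\delta)$-DP, and
$$\mathbb E\,\mathrm{Err}_{\mathcal P}(w_J)\le O\Big(\|\mathcal C\|_2\Big(\frac1{\sqrt n}+\frac{\sqrt{d\kappa}}{n\epsilon}\Big)\min\Big\{G,\ \sigma+G\Lambda^2\Big(\frac1{\sqrt n}+\frac\kappa{n\epsilon}\Big)\Big\}\Big).$$
There is also an $(\epsilon,\delta)$-DP algorithm that does not receive $\sigma$ and satisfies this bound with an additional factor $\Lambda^{7/2}$.

**Remark 2.** Taking $\sigma=2G$ recovers the rates in Theorems 2 and 3 of [Xue *et al.*, 2021], with no smoothness and no additional logarithm. If $\sigma\le G/\sqrt n$, the error divided by $G\|\mathcal C\|_2$ is
$$\tilde O\Big(\frac1n+\frac{\sqrt d}{n^{3/2}\epsilon}+\frac{\sqrt d}{n^2\epsilon^2}\Big)\ \text{ for }\delta=n^{-\Theta(1)},\qquad\tilde O\Big(\frac1n+\frac{d^2}{n^2\epsilon^2}\Big)\ \text{ for }\delta=0.$$

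Our improvement is statistical. The algorithms use exact solutions of $O(n\log^2n)$ explicit convex programs, and we make no claim about their gradient complexity.

## 5 Lower Bounds

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$, $0<\sigma\le G$, $0\le\delta\le c_0/n^2$ and $\eta\le1$. Put
$$\underline{\mathcal R}=\sigma\rho+G\Big(\frac1n+\frac{\sqrt d}{n^{3/2}\epsilon}+\frac{\eta\kappa}{n\epsilon}\Big).$$

1. For every $\alpha>0$, there are a ball $\mathcal C$ and a $G$-Lipschitz, $\alpha$-strongly convex quadratic pairwise loss such that every $(\epsilon,\delta)$-DP algorithm has expected error $\Omega(\underline{\mathcal R}^2/\alpha)$ on some $\mathcal P$ with $\sigma(\mathcal P)\le\sigma$.
2. For every ball $\mathcal C$, there is a $G$-Lipschitz convex quadratic pairwise loss for which the same holds with error $\Omega(\|\mathcal C\|_2\underline{\mathcal R})$.

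**Remark 3.** The term $\sigma\rho$ is therefore tight up to a constant. The bracket in $\underline{\mathcal R}$ is always at least $\rho\rho_0/(2\sqrt\kappa)$, and it is at least $\rho^2/2$ when $\delta=0$. The remaining gap in the second-order term is thus $O(\log^2n)$ for $\epsilon$-DP and $O(\log^2n\sqrt{\log(1/\delta)})$ for $(\epsilon,\delta)$-DP. We leave these factors open. The condition $\eta\le1$ covers the whole range in which the earlier rate $G\rho$ is nontrivial.

## A More Definitions

**Gaussian mechanism** [Dwork and Roth, 2014, Theorem A.1]. Let $\epsilon<1$. Two Gaussian distributions with covariance $2\log(1.25/\delta)(B/\epsilon)^2I_d$, whose means are at distance at most $B$, satisfy the inequality in Definition 1.

**Sparse vector mechanism** [Dwork and Roth, 2014, Theorem 3.23]. Given queries of sensitivity $1$, add $\mathrm{Lap}(4/\epsilon)$ to each query and $\mathrm{Lap}(2/\epsilon)$ to a threshold, independently. Reporting the first index whose noisy query is at most the noisy threshold is $\epsilon$-DP.

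**Strong convexity.** We use three standard facts.

- A point where an $\omega$-strongly convex function has a subgradient of norm $B$ is within $B/\omega$ of the minimizer.
- If two $\omega$-strongly convex functions differ by a $B$-Lipschitz function, their minimizers are within $B/\omega$.
- The identity minus a proximal map is nonexpansive.

**Subdifferentials** [Rockafellar, 1970, Theorem 25.6]. Let $F$ be closed, proper and convex, with a domain of nonempty interior. Let $S(w)$ be the set of limits of $\nabla F(w_t)$ along points of differentiability $w_t\to w$. Then $\partial F(w)=\overline{\mathrm{conv}}\,S(w)+N(w)$, where $N(w)$ is the normal cone of the domain.

## B Related Work

**Private pairwise learning.** Besides the papers in Section 1, [Wang *et al.*, 2022] remove the term $1/\sqrt n$ under a low-noise condition, while keeping the privacy term. Any pointwise algorithm can also be run on $\lfloor n/2\rfloor$ disjoint pairs. The resulting guarantee does not depend on $\sigma$.

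**U-statistics and graphs.** The closest work is [Chaudhuri *et al.*, 2024], which builds on [Sealfon and Ullman, 2019]. It estimates a scalar U-statistic by down-weighting records with atypical empirical Hájek projections. Its upper bound has essentially the form of $\mathcal R_n$ at $d=1$, and it gives a lower bound of order $1/(n^{3/2}\epsilon)$ as evidence of optimality in the degenerate case. The idea of down-weighting records comes from these papers. They do not treat optimization, where the point at which the projections should be examined is unknown.

[Aden-Ali *et al.*, 2026] and [Bobocea and Smith, 2026] study node-private optimization by exploiting bounded degrees. On a complete graph, the privacy term of the former is again $\tilde O(G\sqrt d/(n\epsilon))$.

**Techniques.** Localization and restarts follow [Feldman *et al.*, 2020; Asi *et al.*, 2024]. Convex Lipschitz extensions appear in private optimization in [Bassily *et al.*, 2014; Lowy, 2026]. Step 4 of Algorithm 2 is propose-test-release [Dwork and Lei, 2009], and the score $t_1$ is modeled on [Brown *et al.*, 2023]. The penalty $\psi$ adapts the strong convexity of entropy in the $\ell_1$ norm.

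Our lower bounds use a fingerprinting identity as in [Bun *et al.*, 2017] and group privacy as in [Steinke and Ullman, 2016]. They also use a user-level mean estimation bound of the kind in [Levy *et al.*, 2021], which we prove in the form we need. To our knowledge, program (1), its sensitivity analysis and the rates in Theorems 1–3 are new.

## C Omitted Proofs

### C.1 Proof of Lemma 1

The hypotheses give
$$n\beta\ge1000\sqrt\Lambda\,k,\qquad n\tau\ge1000\Lambda k,\qquad\Lambda\beta^2\le\tau^2,\qquad\beta\le\tau\le2^{-10}.$$
We write $\bar a=\frac1n\sum_ia_i$ and $\zeta=1-\bar a$.

**Step 1: optimality conditions.** Since $\|v\|\le1$, each $f^v_{ij}$ is $2$-Lipschitz and bounded below. The penalty $\psi$ is convex and coercive, so (1) has a minimizer. Hence there are symmetric $g_{ij}\in\partial f^v_{ij}(w+\frac{u_i+u_j}2)$ and $y_i\in\partial\psi(u_i)$ with
$$\frac1{n^2}\sum_{i,j}a_ia_jg_{ij}=v-w,\qquad\frac1n\sum_ja_jg_{ij}=-y_i\quad\text{if }a_i>0.\tag{2}$$
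Here $\|y_i\|\le2\tau$ and $\langle y_i,u_i\rangle\ge\tau\|u_i\|$. Also, $w=(1-\bar a^2)v-n^{-2}\sum a_ia_j(g_{ij}-v)$ lies in the unit ball.

**Step 2: curvature of the penalty.** Suppose that $\mu_u:=\mu+\|u\|\le2n\mu$. We claim that for every $u'$, $y\in\partial\psi(u)$ and $y'\in\partial\psi(u')$,
$$\langle y'-y,u'-u\rangle\ge\frac\tau{2\Lambda}\cdot\frac{\|u'-u\|^2}{\mu+\|u\|+\|u'-u\|}.\tag{3}$$

For $t\le\mu+2\|u\|$ we have $1+t/\mu\le4n=e^\Lambda$, so the cap in the definition of $\psi$ is inactive. On this range the radial slope of $\psi$ is positive, with derivative at least $\tau/(2\Lambda\mu_u)$. Thus $\psi$ is $\tau/(2\Lambda\mu_u)$-strongly convex on the centered ball of radius $\mu+2\|u\|$. That ball contains the ball of radius $\mu_u$ around $u$.

Along the segment from $u$ to $u'$, the slope of $\psi$ therefore increases by at least $\frac\tau{2\Lambda}\min\{\|u'-u\|/\mu_u,1\}$. This implies (3).

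**Step 3: size of the displacements.** Suppose that $t_1<1$. Then fewer than $2k$ indices have $a_i<1$, so $\zeta\le2k/n\le\beta/500$.

Fix $i$ with $a_i>0$. Since $\phi_i<4$, there are $\hat g_{ij}\in\partial f^v_{ij}(x_i)$ with $\|\frac1n\sum_j\hat g_{ij}\|\le\tau/2$. Hence $\hat r=\frac1n\sum_ja_j\hat g_{ij}$ has norm at most $\tau/2+2\zeta\le3\tau/4$. Monotonicity of subdifferentials, (2), and $\|g_{ij}-\hat g_{ij}\|\le2$ give
$$0\le\frac1n\sum_ja_j\Big\langle g_{ij}-\hat g_{ij},\,w-x_i+\frac{u_i+u_j}2\Big\rangle\le\Big\langle-y_i-\hat r,\,w-x_i+\frac{u_i}2\Big\rangle+m.$$
The right side is at most $3\tau\|w-x_i\|-\frac\tau8\|u_i\|+m$. Therefore
$$\|u_i\|\le24(\|w-v\|+4R)+8m/\tau.\tag{4}$$

**Step 4: stability of the weights.** Let $D\sim D'$ differ at $i_0$, and suppose that $q(D),q(D')<1$. Primes refer to $D'$, and $\Delta$ denotes a primed quantity minus the unprimed one. We have $\|\Delta v\|\le2h/n\le4/n$.

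For $i\ne i_0$, the function $\frac1n\sum_jf^v_{ij}$ changes by a $(6/n)$-Lipschitz function. The objective defining $x_i$ is $\tau/(8R)$-strongly convex. Changing first the function and then the center gives
$$|\Delta\phi_i|\le\frac{48}{n\tau}+\frac2{n\beta}\le\frac1{2k}.$$
Replacing $t$ by $t+\frac1{2k}$ in the definition of $t_1$ now shows that $t_1'\le t_1+1/k$.

**Step 5: stability of the minimizer.** Suppose in addition that $t_1,t_1'<1$ and $t_2<1$. We assume nothing about $t_2'$.

Set $b_{i_0}=0$, and $b_i=\min\{a_i,a_i'\}$ for $i\ne i_0$. By Steps 3 and 4,
$$\|a-b\|_1+\|a'-b\|_1\le2+\frac{4k}{2k}=4,\qquad\bar b:=\frac1n\sum_ib_i\ge1-\frac{5k}n.$$
Expanding $b=a-(a-b)$ and using (2),
$$\frac1{n^2}\sum_{i,j}b_ib_jg_{ij}=v-w+\frac2n\sum_i(a_i-b_i)y_i+\frac1{n^2}\sum_{i,j}(a_i-b_i)(a_j-b_j)g_{ij}.$$
The same identity holds on $D'$. With $\Gamma_{ij}=\Delta g_{ij}-\Delta v$, we obtain
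$$\Big\|\frac1{n^2}\sum_{i,j}b_ib_j\Gamma_{ij}+\Delta w\Big\|\le\frac{16\tau}n+\frac{32}{n^2}+(1-\bar b^2)\frac4n\le\frac{20\tau}n.$$
For $b_i>0$, the second identity in (2) gives
$$\Big\|\frac1n\sum_jb_j\Gamma_{ij}+\Delta y_i\Big\|\le\frac8n+\frac4n=\frac{12}n.$$

If $b_ib_j>0$, then $f_{ij}$ is the same on both datasets, so $\langle\Gamma_{ij},\Delta w+\frac{\Delta u_i+\Delta u_j}2\rangle\ge0$. Sum these inequalities with weights $b_ib_j/n^2$. With $W=\|\Delta w\|$ and $U=\frac1n\sum_ib_i\|\Delta u_i\|$, the result is
$$W^2+\frac1n\sum_ib_i\langle\Delta y_i,\Delta u_i\rangle\le\frac{20\tau}nW+\frac{12}nU.\tag{5}$$

Since $t_2<1$, we have $m\le2\mu$ and $\|w-v\|\le3R$. By (4), $\|u_i\|\le184R\le\sqrt n\,\mu$ whenever $a_i>0$, so (3) applies. By Cauchy–Schwarz, the second term of (5) is at least $\frac\tau{2\Lambda}\frac{U^2}{3\mu+U}$. Young's inequality then gives
$$\frac{W^2}2+\frac\tau{2\Lambda}\cdot\frac{U^2}{3\mu+U}\le\frac{200\tau^2}{n^2}+\frac{12}nU.$$

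If $U>\mu$, the left side is at least $\tau U/(8\Lambda)$. The right side is then at most $0.013\,\tau U/\Lambda$, because $\mu\ge\tau\beta^2$. This is impossible, so $U\le\mu$. Another use of Young's inequality yields
$$\frac{W^2}2+\frac{\tau U^2}{16\Lambda\mu}\le\frac{200\tau^2+576\Lambda\mu/\tau}{n^2}\le\frac{577\tau h}{n^2}.$$
Since $h\ge2^{11}\tau$, it follows that
$$W\le\frac hn,\qquad U\le\frac{97\sqrt\Lambda}{n\beta}\,\mu\le\frac{0.097\mu}k.\tag{6}$$

In particular, $\|w'-v'\|\le\|w-v\|+3h/n\le\|w-v\|+R/k\le4R$. Applying (4) on $D'$ gives
$$m'\le m+U+\frac4n\Big(192R+\frac{8m'}\tau\Big)\le m+\frac{0.865\mu+0.032m'}k.$$
This shows first that $m'\le3\mu$, and then that $m'\le m+\mu/k$. Hence $t_2'\le t_2+1/k$.

**Step 6: properties (a) and (b).** Suppose that a $[0,1]$-valued function $\tilde q$ satisfies (a). Suppose also that $t(D')\le t(D)+1/k$ whenever $D\sim D'$ and $\tilde q(D),\tilde q(D'),t(D)<1$. Then $\min\{1,\max\{\tilde q,t\}\}$ satisfies (a). Indeed, if one of those three numbers is at least $1$, the new function is already at least $1-1/k$ on $D$. Otherwise the hypothesis applies.

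Apply this observation to $t_1$ using Step 4, and then to $t_2$ using Step 5. This proves (a) for $q^+$. Property (b) is contained in (6).

**Step 7: properties (c) and (d).** Fix a witness, and put $V=\|w-w^*\|$ and $V_0=\|v-w^*\|$. Expanding $a_i=1-(1-a_i)$ gives
$$\Big\|\frac1{n^2}\sum_{i,j}a_ia_j\bar g_{ij}\Big\|\le s+2\zeta\theta+2\zeta^2,\qquad\Big\|\frac1n\sum_ja_j\bar g_{ij}\Big\|\le\theta+2\zeta.$$
The vector $\bar g_{ij}+v-w^*$ belongs to $\partial f^v_{ij}(w^*)$. Apply monotonicity to this vector and $g_{ij}$, and sum with weights $a_ia_j/n^2$. By (2),
$$V^2+\tau m\le(s+2\zeta\theta+2\zeta^2+2\zeta V_0)V+(\theta+2\zeta+V_0)m.\tag{7}$$

Suppose the witness is $\tau$-good. Then $q=0$ and $V_0\le s\le\min\{\theta,R\}$. Each $\frac1n\sum_jf^v_{ij}$ has a subgradient at $w^*$ of norm at most $\theta+V_0\le\tau/8$. Its proximal step from $w^*$ has length at most $R$, so its step from $v$ has length at most $2R$. Thus $t_1=0$ and $\zeta=0$.

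Now (7) gives $V^2+\frac78\tau m\le sV$. Hence $V\le s$, $m\le s^2/\tau\le\mu$ and $\|w-v\|\le2R$. So $t_2\le0$, which proves (c).

Finally, suppose that $q^+<1$. Then $\zeta\le\beta/500$ and $m\le2h\beta^2$. Property (d) of the input gives $V_0\le2(\theta+h)$. Since $2\zeta\le\tau$, inequality (7) implies
$$V\le s+8\zeta(\theta+h)+\sqrt{3(\theta+h)m}\le s+4\beta(\theta+h).$$
This proves (d). □

### C.2 Proof of Lemma 2

We first choose subgradients that respect the Hájek constant. This takes some care at points of non-differentiability.

**Lemma 4.** *Let $p=\mathrm{prox}_\lambda(c)$ and $\xi=\lambda(c-p)$. Then $\|\xi\|\le G$. Moreover, there is a symmetric measurable $g(z,z')$, almost surely a subgradient of $\ell(\cdot;z,z')$ at $p$ relative to $\mathcal C$, such that*
$$\|g\|\le G,\qquad\|\mathbb E_{z'}g(z,z')-\mathbb Eg\|\le\sigma\quad\text{almost surely},$$
*and $\xi-\mathbb Eg$ lies in the normal cone of $\mathcal C$ at $p$.*

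*Proof.* We work in the affine hull of $\mathcal C$. The vector $\xi$ is a subgradient of $L_{\mathcal P}$ at $p$ relative to $\mathcal C$. Hence $\lambda\|c-p\|^2\le L_{\mathcal P}(c)-L_{\mathcal P}(p)\le G\|c-p\|$, which gives $\|\xi\|\le G$.

For $w\in\mathcal C$, let $\mathcal G(w)\subset L^2(\mathcal P^2;\mathbb R^d)$ be the set of symmetric subgradient selections at $w$ satisfying the two displayed bounds. This set is closed, bounded and convex, hence weakly compact.

Suppose $L_{\mathcal P}$ is differentiable at an interior point $w$. For each coordinate vector $e$, the sum of directional derivatives $\ell'(w;e)+\ell'(w;-e)$ is nonnegative and has mean zero. So almost every loss is differentiable at $w$, and Definition 3 gives $\nabla\ell(w;\cdot,\cdot)\in\mathcal G(w)$.

If $w_t\to p$ and $g_t\in\mathcal G(w_t)$, then for every $v\in\mathcal C$,
$$\langle g_t,v-p\rangle\le\ell(v)-\ell(p)+2G\|w_t-p\|.$$
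Using a countable dense set of $v$, we see that every weak limit point of $(g_t)$ belongs to $\mathcal G(p)$. The compact convex set $\{\mathbb Eg:g\in\mathcal G(p)\}$ therefore contains all limits of gradients of $L_{\mathcal P}$ at $p$. The subdifferential formula in Appendix A completes the proof. □

**Privacy.** By Lemma 1, each $(w_\tau,q_\tau)$ is a $(\tau,2^{11}\tau)$-certificate. Step 3 is thus $\epsilon/3$-DP. Fix the selected level and $D\sim D'$.

Suppose first that $q,q'<1$. In Step 4, the test and the Gaussian release together cost $(2\epsilon/3,\delta)$. In Step 5, each of the two terms defining $\pi_D$ changes by a factor of at most $e^{\epsilon/3}$.

Otherwise $q,q'\ge1-1/k$. In Step 4, both runs return $x=0$ except with probability at most $e^{-(k/4-1)\epsilon/3}\le\delta$, so their total variation distance is at most $\delta$. In Step 5, note that $e^{-\|x-w\|/r}\le e^{1-\|x\|/H}$. Hence both $\pi_D$ and $\pi_{D'}$ lie between $e^{-\epsilon/3}e^{1-\|x\|/H}$ and $e^{1-\|x\|/H}$.

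In either case, Step 5 costs $2\epsilon/3$ after normalization. Composition proves privacy.

**Error on a fixed dataset.** Fix $D$ and a witness, and let $\tau_0\le2\underline\tau$ be the lowest level. There are $O(\Lambda)$ scalar Laplace variables. For $C_0$ large, all of them are at most $k/8$ in absolute value, except with probability $n^{-2}$. The exceptional event contributes at most $4n^{-2}$ to $\mathbb E\|\hat x-w^*\|^2$.

Outside that event, $q\le1/2$, the test in Step 4 passes, and the search stops no later than the first level with $q_\tau=0$. By (c),
$$\hat\tau\le\min\big\{2^{-9},\ \max\{\tau_0,32\theta,2s/\beta\}\big\}.\tag{8}$$

The noise satisfies $\mathbb E\|x-w\|^2=O(\hat\tau^2\eta^2)$. This is immediate in Step 4. In Step 5,
$$e^{-\|x-w\|/r}\le\pi_D(x)\le e^{-\|x-w\|/r}+e^{2-\epsilon k/6}e^{-\|x-w\|/H}.$$
Since $H/r\le n^{3/2}$ and $\epsilon k=C_0d\Lambda$, integration gives
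$$\mathbb E\|x-w\|^2\le d(d+1)r^2\big(1+e^{2-\epsilon k/6}(H/r)^{d+2}\big)\le2d(d+1)r^2.$$

If $\hat\tau=2^{-9}$ or the witness is $\tau_0$-good, then $\|w-w^*\|\le s$. Otherwise $\tau_0<\max\{16\theta,s/\beta\}$, and (d) and (8) give $\|w-w^*\|=O(s+\beta\theta)$. In this last case, $\theta\le\tau_0/16$ implies $\beta\theta\le s$.

Let $\mathcal B$ be the event that $\tau_0\le2^{-10}$ and $\theta>\tau_0/16$. Using $1/\beta\le\sqrt n$, we have shown that
$$\mathbb E_{\mathcal A}\|\hat x-w^*\|^2\le O\Big(s^2+\frac1{n^2}+\eta^2\min\{1,\underline\tau+\theta+s\sqrt n\}^2+\beta^2\theta^2\mathbf 1_{\mathcal B}\Big).\tag{9}$$

**Averaging over the data.** Take $g$ from Lemma 4. The vector $g+\xi-\mathbb Eg$ is a subgradient at $p$ relative to $\mathcal C$, and its norm is at most $3G$. It is therefore also a subgradient of the $3G$-Lipschitz extension. We obtain a witness with
$$w^*=-\frac\xi{3G},\qquad\bar g_{ij}=\frac{g(z_i,z_j)-\mathbb Eg}{3G}\quad(i\ne j),$$
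using minimum-norm subgradients on the diagonal. The diagonal contributes at most $2/n$ to $s$ and to $\theta$.

The off-diagonal terms are centered and have norm at most $1$. Terms with disjoint indices are independent. Terms sharing one index have expected inner product at most $(\sigma/3G)^2$. Hence
$$\mathbb Es^2=O\Big(\frac{\sigma^2}{G^2n}+\frac1{n^2}\Big).$$

Given $z_i$, the off-diagonal terms of row $i$ are independent, and their common mean has norm at most $\sigma/(3G)$. The norm of their centered sum divided by $n$ has mean at most $n^{-1/2}$ and bounded differences $2/n$. By McDiarmid's inequality and a union bound, with probability at least $1-n^{-2}$,
$$\theta\le\frac\sigma{3G}+\frac2n+\frac1{\sqrt n}+\sqrt{\frac{6\Lambda}n}\le\frac\sigma{3G}+6\sqrt{\frac\Lambda n}.\tag{10}$$
In particular, $\mathbb E\theta^2=O(\min\{1,\sigma^2/G^2+\Lambda/n\})$. We also have $\underline\tau=O(\hat\sigma/G+\Lambda^2\rho_0)$. The first three terms of (9) thus have expectation $O(\mathcal R_n^2/G^2)$.

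If $\hat\sigma=\sigma$, the right side of (10) is at most $\underline\tau/16$, so $\Pr(\mathcal B)\le n^{-2}$. On $\mathcal B$ we have $\beta\le1$, so the last term of (9) contributes $O(n^{-2})$. If $\hat\sigma=0$, we use $\beta=O(\Lambda^{3/2}\rho_0)$ and $\rho_0\le\rho$ to bound its expectation by $O(\Lambda^3\mathcal R_n^2/G^2)$.

Finally, $\|\hat w-p\|\le\frac{3G}\lambda\|\hat x-w^*\|$. □

### C.3 Proof of Lemma 3

Each record enters one call of Algorithm 2, and later calls depend on that record only through the output of this call. This proves privacy.

For utility, we use two consequences of the definition of $\mathcal R_n$:
$$\mathcal R_n\ge G/n,\qquad\mathcal R_{n'}\le(n/n')^2\mathcal R_n\quad(1\le n'\le n).\tag{11}$$
If $n=1$, the claim follows from $G\|w_0-w_{\rm opt}\|\le\lambda\|w_0-w_{\rm opt}\|^2+G^2/\lambda$.

Otherwise, let $p_0=w_{\rm opt}$ and $p_j=\mathrm{prox}_{\lambda_j}(w_{j-1})$. The definition of $p_j$ gives
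$$L_{\mathcal P}(p_j)\le L_{\mathcal P}(p_{j-1})+\frac{\lambda_j}2\|p_{j-1}-w_{j-1}\|^2.\tag{12}$$
The block $D_j$ is independent of $w_{j-1}$, and $n_j\ge2^{-j-1}n$. Lemma 2 and (11) give $\mathbb E\|w_j-p_j\|^2=O(16^j\mathcal R_n^2/\lambda_j^2)$.

Sum (12) over $j$, and use $L_{\mathcal P}(w_J)\le L_{\mathcal P}(p_J)+G\|w_J-p_J\|$. This yields
$$\mathbb E\,\mathrm{Err}_{\mathcal P}(w_J)\le16\lambda\|w_0-w_{\rm opt}\|^2+O\Big(\sum_{j\ge1}\frac{2^{-j}\mathcal R_n^2}\lambda+\frac{8^{-J}G\mathcal R_n}\lambda\Big).$$
Since $8^{-J}G\le8G/n^3\le8\mathcal R_n$, the claim follows. For $\hat\sigma=0$, replace $\mathcal R_n$ by $\Lambda^{3/2}\mathcal R_n$ throughout. □

### C.4 Proof of Theorem 1

Privacy again follows from the disjointness of the blocks.

Strong convexity gives $\|w-w_{\rm opt}\|^2\le2\,\mathrm{Err}_{\mathcal P}(w)/\alpha$. Together with the Lipschitz property, this bounds the initial error by $2G^2/\alpha$. By Lemma 3 and (11), the run on $D_j$ multiplies the expected error by at most $1/32$ and adds $O(16^j\mathcal R_n^2/\alpha)$. The final expected error is therefore at most
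$$32^{-J}\frac{2G^2}\alpha+O\Big(\sum_{j=1}^J32^{-(j-1)}16^j\frac{\mathcal R_n^2}\alpha\Big)=O\Big(\frac{\mathcal R_n^2}\alpha\Big).$$
For $\hat\sigma=0$, each additive term gains the factor $\Lambda^3$. □

### C.5 Proof of Theorem 2

The first claim is Lemma 3 with $\lambda=\mathcal R_n/\|\mathcal C\|_2$.

For the second claim, modify Algorithm 3 to use $J=\lceil\log_2n\rceil$ blocks of size $\lfloor n/J\rfloor$, with $\hat\sigma=0$ and $\lambda_j=2^jG/(n\|\mathcal C\|_2)$. Privacy is unchanged. Let $\mathcal R'=\Lambda^{7/2}\mathcal R_n$. Lemma 2 and (11) give $\mathbb E\|w_j-p_j\|^2=O(\mathcal R'^2/\lambda_j^2)$.

If $\mathcal R'\ge G$, the claim is trivial. Otherwise, some $j_0\in[J]$ satisfies $\mathcal R'\le\lambda_{j_0}\|\mathcal C\|_2\le2\mathcal R'$. Comparing $p_{j_0}$ with $w_{\rm opt}$ gives $\mathrm{Err}_{\mathcal P}(p_{j_0})\le\mathcal R'\|\mathcal C\|_2$. Summing (12) over $j>j_0$, we get
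$$\mathbb E\,\mathrm{Err}_{\mathcal P}(w_J)\le\mathcal R'\|\mathcal C\|_2+O\Big(\frac{\mathcal R'^2}{\lambda_{j_0}}+\frac{G\mathcal R'}{\lambda_J}\Big)=O(\mathcal R'\|\mathcal C\|_2).\qquad\square$$

### C.6 Proof of Theorem 3

**Reduction to estimation.** For a symmetric vector-valued kernel $\Phi$, write $\bar\Phi_{\mathcal P}=\mathbb E\Phi(z,z')$. Call a scale $\varrho\le G/2$ *hard* if there is a kernel with $\|\Phi\|\le G/2$ for which every DP estimator of $\bar\Phi_{\mathcal P}$ has mean squared error $\Omega(\varrho^2)$ on some $\mathcal P$ satisfying
$$\|\bar\Phi_{\mathcal P}\|\le\varrho,\qquad\|\mathbb E_{z'}\Phi(z,z')-\bar\Phi_{\mathcal P}\|\le\sigma\quad\text{almost surely}.\tag{13}$$

Given such a kernel, take $\ell=\frac\alpha2\|w\|^2-\langle w,\Phi\rangle$ on the centered ball of radius $\varrho/\alpha$. This loss is $G$-Lipschitz. Under (13), we have $\sigma(\mathcal P)\le\sigma$ and $\mathrm{Err}_{\mathcal P}(w)=\|\alpha w-\bar\Phi_{\mathcal P}\|^2/(2\alpha)$. We get a lower bound $\Omega(\varrho^2/\alpha)$, which becomes $\Omega(\varrho\|\mathcal C\|_2)$ for $\alpha=2\varrho/\|\mathcal C\|_2$. It thus suffices to find, for each term of $\underline{\mathcal R}$, a hard scale of at least that order.

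**A fingerprinting identity.** Let $0<r\le1$, and let $p$ be uniform on $[-r,r]^d$. Given $p$, draw finitely many independent $X_l\in\{\pm1\}^d$ with independent coordinates and mean $p$. For a randomized function $F\in[-r,r]^d$ of these vectors, put
$$A_l=\sum_{j=1}^d\frac{r^2-p_j^2}{1-p_j^2}F_j(X_{lj}-p_j).$$
Differentiating the likelihood gives $(1-p_j^2)\,\partial_{p_j}\mathbb E[F_j\mid p]=\mathbb E[F_j\sum_l(X_{lj}-p_j)\mid p]$. Integration by parts then yields
$$\sum_l\mathbb EA_l=2\,\mathbb E\langle p,F\rangle.$$
Let $\bar X$ be the average of the $X_l$. We have $\mathbb E\langle p,\bar X\rangle=\mathbb E\|p\|^2=r^2d/3$. By Cauchy–Schwarz,
$$\sum_l\mathbb EA_l\le\frac{r^2d}3\quad\Longrightarrow\quad\min\big\{\mathbb E\|F-p\|^2,\ \mathbb E\|F-\bar X\|^2\big\}\ge\frac{r^2d}{36}.\tag{14}$$

**The terms $\sigma\eta$ and $G\eta\kappa/(n\epsilon)$.** Take $r=1$, $M=\lfloor\sqrt{d/\kappa}\rfloor$ and $\gamma=\kappa/(100n\epsilon)$, so that $\eta/200\le M\gamma\le\eta/100$. Given $X_1,\dots,X_M$, let $\mathcal P$ put mass $\gamma$ on each record $(l,X_l/\sqrt d)$, and the remaining mass on $(0,0)$. Let $F\in[-1,1]^d$ be a DP function of $n$ draws from $\mathcal P$.

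Fix $l$, and let $N_l\sim\mathrm{Bin}(n,\gamma)$ count the records with label $l$. Define $A_l'$ like $A_l$, but using the output obtained when these records are replaced by $(0,0)$. Condition on $p$ and on all the labels. That output is then independent of $X_l$, so Hoeffding's lemma gives $\mathbb Ee^{tA_l'}\le e^{t^2d/2}$.

By group privacy, the law of $A_l$ is a sum $Q_1+Q_2$ of nonnegative measures. Here $Q_1$ is at most $e^{N_l\epsilon}$ times the law of $A_l'$, and $Q_2$ has mass at most $\delta_l=N_le^{N_l\epsilon}\delta$. Let $a$ be the mass of $Q_1$. Jensen's inequality for $Q_1/a$, together with $a\log(1/a)\le1-a$, gives for $t>0$
$$\int A\,dQ_1(A)\le\frac{N_l\epsilon+\delta_l}t+\frac{td}2.$$
Since $|A_l|\le2d$, averaging and then optimizing $t$ gives
$$\mathbb EA_l\le\sqrt{2d(\kappa/100+\mathbb E\delta_l)}+2d\,\mathbb E\delta_l.$$

The binomial generating function gives $\mathbb E\delta_l\le en\gamma e^{\kappa/50}\delta$. Because $\kappa\le\log(1/\delta)$, we get $M\,\mathbb E\delta_l\le en\sqrt\delta\le1/100$ for small $c_0$. Thus $\sum_l\mathbb EA_l\le0.22d$, and (14) gives $\mathbb E\|F-\bar X\|^2\ge d/36$. Clipping to the cube cannot increase the error, so this holds for every DP estimator.

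For records $z=(l,x)$ and $z'=(l',x')$, consider the kernels
$$\Phi_1=\frac\sigma4(x+x'),\qquad\Phi_2=\frac G2\Big(\frac12\mathbf 1[l=l']-\gamma\Big)(x+x').$$
Both have norm at most $G/2$. The first has mean $\frac\sigma2\gamma M\bar X/\sqrt d$, and its conditional means are within $\sigma/2$ of this value. The second has conditional mean exactly $-\frac G2\gamma^2M\bar X/\sqrt d$ at every atom of $\mathcal P$. Hence the scales
$$\frac{\sigma\gamma M}2=\Theta(\sigma\eta)\qquad\text{and}\qquad\frac{G\gamma^2M}2=\Theta\Big(\frac{G\eta\kappa}{n\epsilon}\Big)$$
are hard.

**A user-level bound.** Let each of $n$ users hold $T$ of the vectors $X_l$, and take
$$r=\frac1{12\sqrt T}\max\Big\{\frac1{\sqrt n},\frac{\sqrt d}{n\epsilon}\Big\}\le\frac1{12\sqrt T}.$$
Suppose $F\in[-r,r]^d$ is DP with respect to replacing all the data of one user. Let $B_i$ be the sum of the $A_l$ belonging to user $i$. The weights in $A_l$ lie in $[0,r^2]$. Cauchy–Schwarz gives
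$$\sum_i\mathbb EB_i\le r^3d\sqrt{nT},\qquad\mathbb EB_i^2\le r^6d^2T.$$

Define $B_i'$ like $B_i$, but using the output obtained after resampling user $i$ given $p$. Then $\mathbb EB_i'=0$ and $\mathbb EB_i'^2\le r^6dT$. The laws $Q,Q'$ of $B_i,B_i'$ satisfy
$$|Q-Q'|\le(e^\epsilon-1)Q'+(Q-e^\epsilon Q')_++(Q'-e^\epsilon Q)_+.$$
The last two measures have mass at most $\delta$, and are dominated by $Q$ and $Q'$ respectively. Another use of Cauchy–Schwarz gives
$$\sum_i\mathbb EB_i\le2n\epsilon r^3\sqrt{dT}+2n\sqrt\delta\,r^3d\sqrt T.$$
By the choice of $r$, one of our two bounds on $\sum_i\mathbb EB_i$ is at most $r^2d/3$. By (14) and clipping, every user-level DP estimator satisfies
$$\mathbb E\|F-p\|^2\ge r^2d/36.\tag{15}$$

Taking $T=1$, records $x=X_l/\sqrt d$ and the kernel $\Phi_1$ gives the hard scale $\sigma r/2=\Omega(\sigma/\sqrt n)$.

**The terms $G/n$ and $G\sqrt d/(n^{3/2}\epsilon)$.** We embed the case $T=n$ into pairwise learning. For a large integer $N$, let a record be $(l,S)$, where $l\in[N]$ and $S:[N]\to\{\pm1\}^d$ is a table. With $\odot$ denoting the coordinatewise product, put
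$$\Phi_3\big((l,S),(l',S')\big)=\frac G{2\sqrt d}\,S(l')\odot S'(l).$$

Given $p$, draw tables $S_1,\dots,S_N$ as follows. Independently for each $l<l'$, let $(S_l(l'),S_{l'}(l))=(Y,Y\odot X)$, where $Y$ is uniform and $X$ is an independent sign vector with independent coordinates and mean $p$. This pair is exchangeable and has uniform marginals. The diagonal entries are independent and uniform. Let $\mathcal P$ be uniform on the $N$ records $(l,S_l)$.

Let $N\to\infty$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all conditional means of $\Phi_3$ are within $o(1)$ of $Gp/(2\sqrt d)$, uniformly in $p$. Since $\sigma>0$, condition (13) then holds with $\varrho=Gr$. Moreover, $n$ draws from $\mathcal P$ have distinct labels with probability $1-o(1)$.

Such a sample can be simulated from user data $(X_{ij})_{i,j\le n}$. Draw distinct uniform labels $l_1,\dots,l_n$ and independent uniform tables $Y_1,\dots,Y_n$. Record $i$ has label $l_i$ and table $Y_i$, except that for each $j<i$ its entry at $l_j$ is replaced by $Y_j(l_i)\odot X_{ij}$. Given $p$, this is exactly the law of the sample conditioned on distinct labels, averaged over the tables.

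Record $i$ depends on no user other than $i$. A DP estimator of $\bar\Phi_{\mathcal P}$ for the kernel $\Phi_3$ therefore gives a user-level DP estimator of $Gp/(2\sqrt d)$. We may project the estimator onto the ball of radius $Gr$, which makes all the $o(1)$ terms uniform over estimators.

By (15), for $N$ large enough, every DP estimator has mean squared error at least $G^2r^2/200$ on some $\mathcal P$ satisfying (13). Hence
$$Gr=\Theta\Big(\frac Gn+\frac{G\sqrt d}{n^{3/2}\epsilon}\Big)$$
is a hard scale. This accounts for all the terms of $\underline{\mathcal R}$. □
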